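# Cross-fitting does not make causal survival forests honest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal survival forests choose their splits using doubly robust scores with cross-fit nuisance estimates. The splits therefore depend on outcomes that are later averaged in the leaves. We ask how accurate the nuisance estimates must be for this dependence to be harmless, and show that no rate of convergence is sufficient. Subjects followed to the horizon can have tied scores, and an arbitrarily small error can break these ties so as to bias the forest on the scale of its standard error. Once ties are removed by adding noise, a sharp threshold appears at $\ell^{-1/4}$, where $\ell$ is the subsample size. With larger errors, which existing theory permits, the forest can overestimate the treatment effect with probability tending to one. Growing the trees with nuisance estimates from a small pilot sample restores asymptotic normality.

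## 1 Introduction

Inference with random forests usually rests on honesty: the outcomes averaged in a leaf should play no part in choosing that leaf (Athey and Imbens, 2016; Wager and Athey, 2018; Athey, Tibshirani and Wager, 2019). For regression, this is achieved by dividing each subsample into a splitting half and an estimation half. With censored or observational data, however, trees are grown on scores that involve estimated nuisance functions. Cross-fitting keeps an observation out of its own nuisance estimate, but it does not keep the estimation half out of the scores of the splitting half.

We study this issue for the causal survival forests of Cui, Kosorok, Sverdrup, Wager and Zhu (2023). There are $n$ i.i.d. subjects with covariates $X_i\in[0,1]^p$, treatment $W_i\in\{0,1\}$, survival time $T_i$ and censoring time $C_i$. We observe $X_i$, $W_i$, $U_i=T_i\wedge C_i$ and $\Delta_i=1\{T_i\le C_i\}$. The target is

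$$\tau(x)=\mathbb E[y(T_i(1))-y(T_i(0))\mid X_i=x],$$

where $y$ is constant beyond a horizon $h$. Theorem 3 of Cui et al. states that the forest estimate $\hat\tau(x)$ is asymptotically normal and centered at $\tau(x)$ if products of nuisance errors are negligible relative to $\sqrt{\ell/n}$, up to logarithms. The proof compares the feasible and oracle estimating equations under common weights, and then applies the theory of honest forests to the oracle. It does not account for the effect of the nuisance estimates on the weights.

How accurate must the nuisance estimates be for this effect to be negligible? Our two main results are as follows.

1. **For the original splitting criterion, no rate is sufficient** (Theorem 2). Asymptotic normality around $\tau(x)$ can fail when the only nuisance error is one boosting step, however small, away from the truth.
2. **Removing ties does not restore the published rate condition** (Theorem 3). For any $\delta>0$, errors of order $\ell^{-1/4+\delta}$ can make $\mathbb P[\hat\tau(x)>\tau(x)]\to1$ in a randomized trial. The exponent $1/4$ is sharp (Proposition 4).

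To illustrate the first mechanism, take $y(t)=t\wedge h$ and a node with three subjects ordered by a covariate. Suppose the first and third are in the same arm and survive to $h$, while the second dies early. If the true nuisance functions are constant, the two possible splits have the same criterion value. With an estimated outcome regression $\hat m$, the tree isolates the survivor at which $\hat m$ is lower. Only the sign of the difference matters, and that sign carries information about outcomes in the estimation half.

Section 2 specifies the scores and the trees. Section 3 gives the results and a repair. All proofs are in the Appendix.

### 1.1 Related work

Athey et al. (2019) recommend growing causal forests on locally centered outcomes, but their limit theory does not include the centering step. The closest positive result is that of Oprescu, Syrgkanis and Wu (2019), who obtain normality with nuisance errors $o((\ell/n)^{1/4})$. They fit the nuisance functions for the final equation on a separate half of the data, and those for splitting within each tree's splitting sample. Our results show that rate conditions do not allow such a separation to be replaced by cross-fitting. Ritzwoller and Syrgkanis (2026) build on Oprescu et al. to obtain simultaneous intervals. For survival forests, Ramos, Osses and Sinha (2026) require censoring estimates to be external or computed within each subsample, and note that a shared estimate would need further analysis.

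Known failures of tree-based estimators include the bias of trees that reuse outcomes directly (Wager, 2014) and the effects of very unbalanced splits (Cattaneo, Klusowski and Tian, 2022). Our trees use disjoint halves and balanced splits. The difficulty here is closer to that of estimating the value of a non-unique optimal rule, where a fitted decision does not settle down (Luedtke and van der Laan, 2016).

Finally, our analysis with non-random nuisance functions adapts the projection argument of Wager and Athey (2018) and the geometry of Lin and Jeon (2006). The proof of Proposition 4 translates the added noise, an idea familiar from perturbed-leader algorithms (Kalai and Vempala, 2005) and differential privacy (Dwork and Roth, 2014).

## 2 Causal survival forests with estimated scores

Write $e(x)=\mathbb P[W=1\mid X=x]$, $m(x)=\mathbb E[y(T)\mid X=x]$ and $Q_w(s|x)=\mathbb E[y(T)\mid T>s,X=x,W=w]$. Let $S^C_w$ and $\lambda^C_w$ be the conditional survival and hazard functions of $C$. We use the identifying conditions of Cui et al.

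**Assumption 1** *(Identification)* We have $y(t)=y(h)$ for $t\ge h$, $T=T(W)$, $\{T(0),T(1)\}\perp W\mid X$ and $T\perp C\mid X,W$. The functions $e$, $1-e$ and $S_w^C(h|\cdot)$ are bounded away from zero.

### 2.1 The doubly robust scores

With $\Delta^h=\Delta\vee1\{U\ge h\}$, let

$$Y=\frac{\Delta^hy(U)+(1-\Delta^h)Q_W(U|X)}{S^C_W(U\wedge h|X)}-\int_0^{U\wedge h}\frac{\lambda^C_W(s|X)}{S^C_W(s|X)}\,Q_W(s|X)\,ds.$$

Since $1/S^C(t)-\int_0^t\lambda^C/S^C=1$, the causal survival forest score is $\psi_\tau=G-\tau H$, where

$$G=(W-e(X))(Y-m(X)),\qquad H=(W-e(X))^2.$$

The residual $\xi=G-\tau(X)H$ has mean zero given $X$.

**Assumption 2** *(Regularity)* The functions $y$ and $\lambda_w^C$ are bounded on $[0,h]$, $\tau$ is Lipschitz, and $\mathbb E[\xi^2\mid X]$ is bounded away from zero. The density of $X$ lies between two positive constants with ratio $\zeta\ge1$.

For cross-fitting, each observation carries an independent uniform label in $\{1,\dots,K\}$, with $K\ge2$ fixed. The scores $\hat Y_i,\hat G_i,\hat H_i$ of each fold use nuisance functions fit on the other folds, with $\hat S^C=\exp(-\int\hat\lambda^C)$.

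**Assumption 3** *(Nuisance rates)* With probability tending to one, the following holds for each of the $K$ fits. As functions of a new observation, $\hat G-G$ and $\hat H-H$ are bounded by $\varepsilon_n$, and their conditional means given $X$ are bounded by $r_n$. For some $\delta_0>0$, we have $\varepsilon_n\le n^{-\delta_0}$ and $r_n\le n^{-\delta_0}\sqrt{\ell/n}$.

To relate this to the usual conditions, hold a fit fixed and suppress the conditioning on $X,W$. Integrating first over $C$ and then over $T$ gives the standard identity

$$\mathbb E[\hat Y-y(T)]=\int_0^h\mathbb P[T>s]\,(Q-\hat Q)(s)\,\frac{S^C(s)}{\hat S^C(s)}\,(\hat\lambda^C-\lambda^C)(s)\,ds.\tag{1}$$

The errors in $\hat e$ and $\hat m$ add $(\hat e-e)(\hat m-m)$ to the conditional mean of $\hat G-G$, and $(\hat e-e)^2$ to that of $\hat H-H$. Suppose the uniform errors are $b_n$ for $\hat e$, $c_n$ for $\hat m,\hat Q,\hat S^C$, and $d_n$ for $\hat\lambda^C/\hat S^C$. Then, up to constants,

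$$\varepsilon_n=\max(b_n,c_n,d_n),\qquad r_n=\max\{(c_n+d_n)c_n,\ b_nc_n,\ b_n^2\}.$$

Assumption 3 is thus a uniform version of the rate condition of Cui et al., with a polynomial margin.

### 2.2 Growing the trees

Each tree draws disjoint random index sets $J$ (for splitting) and $I$ (for estimation), both of size $\ell=\lfloor n^\gamma\rfloor$. A node with fewer than $k_0$ points of $J$ is a leaf, where $k_0\ge2$ is fixed. An axis-aligned split is *admissible* if each child receives at least a fraction $\nu\in(0,1/3]$ of the node's splitting points. Its threshold is the smallest coordinate value in the upper child.

With probability $p\varsigma\in(0,1)$, a node takes a *random step* and chooses an admissible split uniformly. This enforces the random split condition of Cui et al. Otherwise, the node $\mathcal N$ takes a *greedy step* and maximizes their criterion

$$\widetilde\Delta=\frac{(\sum_{i\in A}\rho_i)^2}{|A|}+\frac{(\sum_{i\in A^c}\rho_i)^2}{|A^c|},\qquad \rho_i=\hat G_i-\hat\tau_{\mathcal N}\hat H_i+\omega Z_i.$$

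Here $A$ and $A^c$ are the splitting points in the two children, and $\hat\tau_{\mathcal N}$ is $\sum\hat G_i/\sum\hat H_i$ over both. Ties are broken uniformly at random. The $Z_i$ are standard normal variables, drawn afresh at each node. The original criterion has $\omega=0$, and a value $\omega\in(0,1]$ removes ties between distinct partitions.

Let $L$ be the leaf containing $x$, and let $\mathbb P^*$ and $\mathbb E^*$ refer to the randomness of one tree given the data. We study the infinite forest

$$\hat\tau(x)=\frac{\sum_i\alpha_i\hat G_i}{\sum_i\alpha_i\hat H_i},\qquad \alpha_i=\mathbb E^*\left[\frac{1\{i\in I,\,X_i\in L\}}{|\{i'\in I:X_{i'}\in L\}|}\right],\tag{2}$$

with $0/0=0$. The *oracle forest* $\tilde\tau(x)$ uses the true nuisance functions both for splitting and in (2).

**Assumption 4** *(Subsampling)* We have $(1+2\beta)^{-1}<\gamma<1$, where $\beta=\varsigma\nu/\{\zeta\log(1/\nu)\}$.

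This forces $\gamma>1/2$. For uniform covariates, it includes every exponent allowed by Cui et al., because $\log\{1/(1-\nu)\}\le2\nu$.

## 3 Asymptotics and inference

We first record what the rate conditions do deliver. Say that a forest has *fixed splitting scores* if its trees are grown with non-random nuisance functions, which may depend on $n$ and on the fold. For such a forest, with $P(L)$ the covariate probability of $L$, define

$$\kappa(x')=\mathbb E\left[1\{x'\in L\}\frac{1-(1-P(L))^\ell}{P(L)}\right],\quad V_n=\mathbb E[\kappa(X)H],\quad \sigma_n^2=\frac{\mathbb E[\kappa(X)^2\xi^2]}{nV_n^2}.\tag{3}$$

Below, $\widetilde O$ hides powers of $\log n$.

**Proposition 1.** *Suppose Assumptions 1–4 hold, and fix $x\in[0,1]^p$.*

*(a) We have $\hat\tau(x)-\tau(x)=\widetilde O_p(\sqrt{\ell/n})$.*

*(b) Suppose the trees are grown with any fixed splitting scores, while (2) uses the cross-fit scores. Then $\sigma_n$ is within a power of $\log n$ of $\sqrt{\ell/n}$, and*

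$$\frac{\hat\tau(x)-\tau(x)}{\sigma_n}=\frac1{nV_n\sigma_n}\sum_{i=1}^n\kappa(X_i)\xi_i+o_p(1)\ \Rightarrow\ N(0,1).$$

The rate of estimation therefore survives cross-fitting. The next two results show that the limit law need not.

### 3.1 Ties at the horizon

Consider a trial with end-of-study censoring. Let $X$ be uniform on $[0,1]$ and independent of everything else. Take $e=1/2$, $h=4$, $y(t)=t\wedge4$ and $C=5$. In each arm, $T=6$ with probability $\theta$. Otherwise, $T$ is uniform on $[0,2]$ under treatment and on $[1/2,3/2]$ under control. Then $\tau\equiv0$, $m\equiv1+3\theta$ and $Y=T\wedge4$.

We take all nuisance functions except $m$ to be known. To estimate $m$, we start at the truth and make one step of forward stagewise regression on a single basis function:

$$\hat m^{(-k)}(x)=m+\varepsilon_n\hat s_k\,e^{-\ell x},\qquad \hat s_k=\operatorname{sign}\sum_{i\notin\text{fold }k}e^{-\ell X_i}(Y_i-m).\tag{4}$$

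This learner is the same on every fold and never uses the treatment. Its error is at most $\varepsilon_n$, and $r_n=0$.

**Theorem 2.** *In this trial, let $\omega=0$, $\nu=1/3$ and $k_0=3$, and suppose Assumption 4 holds. For each sufficiently small $\theta>0$, there are $c>0$ and a sequence $\varepsilon_n^*>0$ with the following property. For all step sizes $0<\varepsilon_n\le\varepsilon_n^*$, the sequence*

$$\sqrt{n/\ell}\,\{\hat\tau(0)-\tau(0)\}$$

*is tight, and each of its subsequential limit laws has mean at most $-c$. In particular, no deterministic sequence $\sigma_n$ gives $\{\hat\tau(0)-\tau(0)\}/\sigma_n\Rightarrow N(0,1)$.*

The step size can tend to zero as fast as we like, whereas $\varepsilon_n=0$ gives a centered normal limit by Proposition 1. No strengthening of the nuisance rates can therefore justify the normal approximation in general.

**Remark 1.** No subject in this trial is censored before $h$. The theorem thus applies equally to the locally centered causal forest with outcome $T\wedge h$.

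### 3.2 Steering by second-order bias

Theorem 2 suggests taking $\omega>0$. However, a second mechanism acts at the top of the tree and does not involve ties. A bias of size $r_n$ in the scores is negligible in (2) when $r_n\ll\sqrt{\ell/n}$, but the first splits detect it as soon as $r_n\gg\ell^{-1/2}$. Because $\gamma>1/2$, both relations can hold at once.

Let $p\ge2$ and $y(t)=t\wedge1$. Take $X$ uniform, $W$ Bernoulli$(1/2)$, and $T$ and $C$ standard exponential, all independent. Again $\tau\equiv0$.

**Theorem 3.** *In this trial, fix any tuning parameters satisfying Assumption 4, any sequence $\omega\in[0,1]$, and any $\delta>0$. In both statements below, $e$ and $m$ are known, the other nuisance functions have uniform error $O(\ell^{-1/4+\delta})$ surely, and Assumption 3 holds.*

*(a) There are non-random nuisance estimates for which $\hat\tau(0)$ and $\tilde\tau(0)$, each divided by its standard error (3), converge jointly to independent standard normal variables.*

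*(b) There are cross-fit nuisance estimates for which*

$$\{\hat\tau(0)-\tau(0)\}/\hat\sigma_n\to\infty\quad\text{in probability},$$

*where $\hat\sigma_n$ is (3) evaluated at the realized nuisance functions. Hence $\mathbb P[\hat\tau(0)>\tau(0)]\to1$, and no positive normalization, random or not, gives a centered normal limit.*

The proof uses the nuisance error to control the shape of the leaves. Forests whose leaves have sufficiently different aspect ratios average nearly disjoint sets of observations. The nuisance learner can then choose the shape on which its own training data are most favorable.

The exponent in Theorem 3 cannot be improved.

**Proposition 4.** *Suppose Assumptions 1–4 hold, $r_n\le n^{-\delta_0}\ell^{-1/2}$ and $n^{-\delta_0/2}\le\omega\le1$. Then $\{\hat\tau(x)-\tau(x)\}/\sigma_n\Rightarrow N(0,1)$ for each $x$, where $\sigma_n$ is the standard error of the oracle forest with the same $\omega$.*

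Suppose that all nuisance errors have order $\ell^{-a}$ and that $\omega>0$ is fixed or vanishes slowly. Then normality is guaranteed for $a>1/4$ and can fail for every $a<1/4$. The published condition is $a>(1-\gamma)/(4\gamma)$, a bound that tends to zero as $\gamma\to1$.

**Remark 2.** In an uncensored trial with known propensity score, $r_n=0$. In randomized trials, it is therefore the censoring adjustment that makes the second mechanism possible.

### 3.3 Consequences for confidence intervals

Proposition 1(b) gives a repair that needs neither added noise nor faster rates. Set aside a pilot sample of size $o(n)$, and use it to fit the nuisance functions that enter the *splitting* scores. Grow the trees on the remaining data, and solve (2) with scores cross-fit on those data.

Part (b) holds for every sequence of fixed splitting scores, and so it holds uniformly over them. The estimator is therefore asymptotically normal conditionally on the pilot, with standard error (3). The pilot fit need not be consistent for this conclusion.

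**Remark 3.** Theorems 2 and 3 concern what can be deduced from nuisance rates. Both use the boundary point $x=0$. The constant in Theorem 2 may be small, and the learner in Theorem 3(b) is adversarial. We do not quantify the distortion for the out-of-bag learners used in software, and we do not study variance estimation.

# Appendix

We write $c,c_0,c_1,\dots$ for positive constants and $\lesssim$ for inequality up to a constant. For a rectangle $R$, let $|R|$ be its volume, $n_R$ the number of observations in it, and $N_R$ the number of splitting points in it. Rectangles select at most $(n+1)^{2p}$ subsets of the sample. Every branch has depth $O(\log n)$.

## A Proof of Proposition 1

By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-n^{-10}$,

$$|N_R-\ell P(R)|\lesssim\sqrt{\ell P(R)\log n}+\log n\quad\text{for all rectangles }R.\tag{5}$$

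We then call $J$ *regular*. The same bound holds with $(n_R,n)$ in place of $(N_R,\ell)$. For regular $J$, we have $N_R=\ell P(R)(1+o(1))$ uniformly over $N_R\ge\nu\log^2n$, and $P(R)\lesssim\log^2n/\ell$ whenever $N_R\le\log^2n$.

We also use the sets $\mathcal R(v)=\{x':\prod_j|x_j'-x_j|\le v\}$. Direct integration gives $P(\mathcal R(v))\lesssim v\log^{p-1}(1/v)$ for small $v$.

**Lemma 5.** *Whatever scores are used for splitting, with probability tending to one,*

$$\mathbb E^*\operatorname{diam}L\le\ell^{-\beta+o(1)},\qquad \sum_i\alpha_i\gtrsim\log^{-p}n.$$

*Proof.* By Markov's inequality, we may assume that $\mathbb P^*[J\text{ is not regular}]\le n^{-5}$. The first $D=\lfloor\log(\ell/\log^2n)/\log(1/\nu)\rfloor$ nodes on the branch each hold at least $\log^2n$ splitting points. For regular $J$, cutting such a node along coordinate $j$ removes at least a fraction $\nu/\zeta-o(1)$ of that side. Each step is a random step along $j$ with probability $\varsigma$, independently of the past. The expected side length is thus at most $(1-\varsigma\nu/\zeta+o(1))^D\le\ell^{-\beta+o(1)}$.

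Next let $v_0=1/(\ell\log^pn)$. The probability that $J$ has a point in $\mathcal R(v_0)$ is $O(1/\log n)$, so we may assume that its $\mathbb P^*$-probability is at most $1/2$. If there is no such point, then $|L|\ge v_0$, because $L$ contains both $x$ and a splitting point. By the full-sample version of (5), $L$ then contains at least $cnv_0$ observations outside $J$. The set $I$ includes one of them with probability $\gtrsim\ell v_0$. ∎

For numbers $z_1,\dots,z_n$, let $\bar z(J,L)$ be their average over $\{i\in I:X_i\in L\}$, averaged in turn over $I$ given $J$. Given the data and $J$, the leaf is independent of the *index set* $I$. Hence $\sum_i\alpha_iz_i=\mathbb E^*\bar z(J,L)$, even with cross-fit splitting scores.

**Lemma 6.** *For $z=\xi$, let $(a,b)=(1,0)$. For $z=\hat G-G$ or $z=\hat H-H$, let $(a,b)=(\varepsilon_n,r_n)$. With probability tending to one,*

$$\Big|\sum_{i:X_i\in R}z_i\Big|\lesssim a\sqrt{n_R\log n}+b\,n_R\quad\text{for all rectangles }R,\tag{6}$$

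*and, for every $J$ and every rectangle $L$ with $N_L<k_0$,*

$$|\bar z(J,L)|\lesssim a\sqrt{\ell\log n/n}+b.\tag{7}$$

*Proof.* Fix a fold, and condition on all covariates, all labels and the other folds. The $z_i$ in this fold are independent. On the event of Assumption 3 for its fit, they are $O(a)$ and have means bounded by $b$. Hoeffding's inequality and a union bound over subsets and folds give (6).

Let $n'$ count the observations in $L$ outside $J$. We may assume $n'\ge1$. By symmetry, $\bar z(J,L)$ is the average of these $n'$ values times the probability that $I$ includes at least one of them. By (6) and $N_L<k_0$, the average is $O(a\sqrt{\log n/n'}+b)$. The probability is at most $\min(1,2\ell n'/n)$, which is at most $\sqrt{2\ell n'/n}$. This gives (7). ∎

*Proof of Proposition 1.* From (2),

$$\{\hat\tau(x)-\tau(x)\}\sum_i\alpha_i\hat H_i=\sum_i\alpha_i\xi_i+\sum_i\alpha_iH_i\{\tau(X_i)-\tau(x)\}+\sum_i\alpha_i\{\hat G_i-G_i-\tau(x)(\hat H_i-H_i)\}.$$

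By the two lemmas and Assumptions 3 and 4, the last two sums are $O_p(n^{-c}\sqrt{\ell/n})$. Since $H$ is bounded away from zero,

$$\hat\tau(x)-\tau(x)=\frac{\sum_i\alpha_i\xi_i+O_p(n^{-c}\sqrt{\ell/n})}{(1+o_p(1))\sum_i\alpha_iH_i},\qquad\sum_i\alpha_iH_i\gtrsim\log^{-p}n,\tag{8}$$

where the last bound holds with probability tending to one. Applying (7) to $\xi$ proves (a).

With fixed splitting scores, $\sum\alpha_i\xi_i$ and $\sum\alpha_iH_i$ are U-statistics of order $2\ell$ with bounded kernels. By the Hoeffding decomposition, such a statistic has variance $O(\ell/n)$, and it differs from its first-order projection by $O(\ell/n)$ in $L^2$. The second statistic has mean $V_n\gtrsim\log^{-p}n$, and so it equals $V_n(1+o_p(1))$.

For the first statistic, $\mathbb E[\xi\mid X]=0$ implies that observation $i$ contributes to the projection only when $i\in I$, and only through its own term. For $B\sim\mathrm{Bin}(\ell-1,q)$ we have $\mathbb E[1/(1+B)]=\{1-(1-q)^\ell\}/(\ell q)$. The projection is therefore $n^{-1}\sum\kappa(X_i)\xi_i$.

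It remains to bound its variance. We have $\kappa(x')\le\ell\,\mathbb P[x'\in L]$ and $\log^{-p}n\lesssim\mathbb E\kappa(X)\le1$. For regular $J$, the leaf lies in $\mathcal R(c\log^2n/\ell)$, a set of probability $O(\log^{p+1}n/\ell)$. The mass of $\kappa$ outside this set is at most $\ell n^{-10}$. The Cauchy–Schwarz inequality now gives

$$\ell\log^{-3p-1}n\lesssim\mathbb E[\kappa(X)^2]\le\ell.\tag{9}$$

All remainders, and each summand of the projection, are thus negligible relative to $V_n\sigma_n$. Lindeberg's theorem proves (b). ∎

## B Proof of Theorem 2

Constants in this section do not depend on $\theta\le1/6$. For $s\in\{-1,1\}^K$, let $\hat\tau^s$ be the forest obtained by putting $s$ in place of $\hat s$ in (4). These $2^K$ forests have fixed splitting scores, and $\hat\tau=\hat\tau^{\hat s}$.

*Step 1: locating the ties.* Number the splitting points in increasing order of $X$. Their true scores and fold labels are i.i.d. and independent of their positions. Every node containing $0$ consists of the first $N$ points, for some $N$. Adding a constant to all $\rho_i$ does not affect the choice of split, and $H=1/4$. A greedy step of the oracle therefore cuts after the point $j$ that maximizes $|\langle u_j,G\rangle|$, where

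$$u_j(i)=\sqrt{\frac{N-j}{Nj}}\ \ (i\le j),\qquad u_j(i)=-\sqrt{\frac{j}{N(N-j)}}\ \ (i>j).$$

Call a subject with $Y=4$ a survivor. Given the treatments and the set of survivors, the other scores have a joint density. For $j<j'$, both $u_j+u_{j'}$ and $u_j-u_{j'}$ are nonzero at each of the first $j$ and last $N-j'$ points. Almost surely, a tie therefore requires the first and last $\lceil N/3\rceil$ points all to be survivors. The probability that this happens for some $N\ge4$ is $O(\theta^4)$.

For $N=3$, the two criteria are proportional to $|2G_1-G_2-G_3|$ and $|2G_3-G_1-G_2|$. All three points are survivors with probability $\theta^3$. Apart from that case, a tie occurs almost surely only on the event

$$E=\{\text{points 1 and 3 are survivors in the same arm, and point 2 is not a survivor}\}.$$

This event has probability $\theta^2(1-\theta)/2$.

Choose $\varepsilon_n^*\le1/n$ so small that, with probability at least $1-1/n$, no perturbation of the scores by at most $\varepsilon_n^*$ alters a strict inequality between two criteria, for any $N\le\ell$. This is possible because there are finitely many comparisons.

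*Step 2: breaking the ties.* On $E$, we have $|G_1|=(3-3\theta)/2$ and $|G_2|\le(1+3\theta)/2$. So $G_1-G_2$ has the sign of $W_1-1/2$ and absolute value at least $1/2$. For large $n$, it follows that

$$|2\hat G_1-\hat G_2-\hat G_3|-|2\hat G_3-\hat G_1-\hat G_2|=\tfrac32\varepsilon_n\big\{s_{k(3)}e^{-\ell X_{(3)}}-s_{k(1)}e^{-\ell X_{(1)}}\big\},$$

where $k(i)$ is the fold of point $i$. The first point is therefore isolated exactly when $s_{k(1)}=-1$.

Let $\mathcal T$ be the event that $E$ holds and the oracle takes a greedy step at $N=3$. Put $\pi_n=\mathbb P[\mathcal T]$. Every branch visits a size between 6 and 17. From there, at most two random steps lead to size 3 with probability bounded below, whatever the scores. Hence

$$c\theta^2\le\pi_n\le\theta^2.\tag{10}$$

Define $N^s\in\{1,2\}$ as follows. On $\mathcal T$, it is 1 if $s_{k(1)}=-1$ and 2 otherwise. Off $\mathcal T$, it is the number of splitting points in the oracle's leaf. Then $N^s$ is independent of the positions. Since $\mathcal T$ is independent of the labels,

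$$\mathbb P[N^s=1]=a_n+\pi_nf_s,\qquad f_s=K^{-1}|\{k:s_k=-1\}|,$$

where $a_n$ does not depend on $s$. Couple the trees by using the same random numbers. By Step 1, the leaf of the tree with signs $s$ equals $[0,X_{(N^s+1)})$, except with probability $O(\theta^3)+1/n$.

*Step 3: the kernels.* Rescale the kernel in (3) to $u\mapsto\kappa(u/\ell)/\ell$. The contribution of any one leaf has $L^1$ and $L^2$ norms at most one. Also, $\ell X_{(j+1)}$ converges in total variation to a Gamma$(j+1)$ variable. Up to an error $O(\theta^3)+o(1)$ in both norms, the rescaled kernel for $s$ is therefore $a\kappa_1+(1-a)\kappa_2$, with $a=a_n+\pi_nf_s$ and

$$\kappa_1(u)=\int_u^\infty(1-e^{-v})e^{-v}\,dv,\qquad\kappa_2(u)=\frac12\int_u^\infty(1-e^{-v})ve^{-v}\,dv.$$

These functions have integrals $3/4$ and $7/8$. Their integrals against $e^{-u}$ are $1/3$ and $11/36$. Let $\bar\kappa_1,\bar\kappa_2$ be their normalizations to unit mass. The normalized mixture is $\bar\kappa_2+t(a)(\bar\kappa_1-\bar\kappa_2)$, where $t(a)=6a/(7-a)$ has derivative at least $6/7$ on $[0,1]$. Moreover,

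$$\int_0^\infty e^{-u}(\bar\kappa_1-\bar\kappa_2)(u)\,du=\frac49-\frac{22}{63}=\frac2{21}.\tag{11}$$

*Step 4: the bias.* Put $\mathbb G_n(g)=\sqrt{\ell/n}\sum_ig(\ell X_i)\xi_i$, whose variance is $O(\|g\|_2^2)$. Apply Proposition 1(b) to each of the $2^K$ forests, and then set $s=\hat s$. This gives

$$\tfrac14\sqrt{n/\ell}\;\hat\tau(0)=\mathbb G_n(\bar\kappa_2)+t(a_n+\pi_nf_{\hat s})\,\mathbb G_n(\bar\kappa_1-\bar\kappa_2)+R_n+o_p(1).$$

Summing the kernel errors over $s$ shows that $\limsup(\mathbb ER_n^2)^{1/2}\lesssim\theta^3$. This proves tightness.

Let $B_{n,k}$ be $\sqrt{\ell/n}$ times the sum in (4). By Lindeberg's theorem, the $B_{n,k}$ and the two $\mathbb G_n$ terms have a joint centered Gaussian limit. Denote the limits of $B_{n,k}$ and $\mathbb G_n(\bar\kappa_1-\bar\kappa_2)$ by $B_k$ and $\Gamma$. The variance of $B_k$ is bounded above and away from zero. Since

$$\mathbb E[(Y-m)\xi]=\tfrac14(1-\theta)\big(\tfrac13-\tfrac1{12}\big)=\tfrac{1-\theta}{16},$$

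equation (11) gives $\operatorname{Cov}(B_k,\Gamma)=(1-\frac1K)\frac{1-\theta}{16}\cdot\frac2{21}$. Consequently $\mathbb E[1\{B_k<0\}\Gamma]\le-c$ for every $k$.

Pass to a subsequence along which $a_n$, $\pi_n$ and the joint law of all these terms converge. Expand $t$ around $a_n$, with error $O(\theta^4)$, and use (10). The limit has mean at most $-c_1\theta^2+c_2\theta^3$, which is negative for small $\theta$.

Finally, if $\hat\tau(0)/\sigma_n\Rightarrow N(0,1)$, then tightness forces $\sigma_n=O(\sqrt{\ell/n})$. Some subsequential limit of $\sqrt{n/\ell}\,\hat\tau(0)$ would then be a centered, possibly degenerate, normal law. This is a contradiction. ∎

## C Proof of Theorem 3

It suffices to treat $\delta$ so small that $\gamma(1-2\delta)>1/2$. Put $\varepsilon=\ell^{-1/4+\delta}$. For $\mu\ge0$, let $\phi(x)=\varepsilon(x_1-\ell^{-\mu})_+$. For treated subjects in fold 1, use

$$\hat\lambda_1^C(s|x)=1+\phi(x),\qquad\hat Q_1(s|x)=Q_1(s|x)-(1-s)\phi(x).\tag{12}$$

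Use the true nuisance functions everywhere else. Call the resulting forest $\hat\tau^\mu$, so that $\mu=0$ gives the oracle. By (1), Assumption 3 holds with $\varepsilon_n\lesssim\varepsilon$ and $r_n\lesssim\varepsilon^2$. Averaging (1) over the treatment and the fold label also gives

$$g(x):=\mathbb E[\hat G\mid X=x]=\frac{\phi(x)^2}{4K}\int_0^1(1-s)e^{-s+s\phi(x)}\,ds=c_0\phi(x)^2(1+O(\varepsilon)).$$

The node containing $0$ at depth $t$ is a box $\mathcal N_t=\prod_j[0,w_{t,j})$. Let $\Lambda_t=\log(w_{t,2}/w_{t,1})$. Stop the branch at the first node $\mathcal N_*$ with fewer than $\log^2n$ splitting points, and freeze $\Lambda_t$ at its value $\Lambda_*$ there. We call an event *overwhelming* if its complement has probability $O(\log^{-a}n)$ for every $a$.

**Lemma 7.** *There are $\mu_0>0$ and $c_1\in(0,1)$ such that, for each fixed $\mu\in[0,\mu_0]$ and $\eta>0$, with overwhelming probability,*

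$$(c_1\mu-\eta)\log\ell\le\Lambda_*\le(\mu+\eta)\log\ell.$$

*Proof.* For regular $J$, each step before stopping multiplies the side it cuts by $(1+o(1))$ times the fraction of splitting points retained. This factor lies in $[\nu/2,1-\nu/2]$. Let $t_\mu$ be the first depth at which $w_{t,1}\le2\ell^{-\mu}$. For $\mu=0$ this depth is zero, and Step 1 is not needed.

*Step 1: before $t_\mu$, greedy steps cut coordinate 1.* Each step is a random cut of coordinate 1 with probability $\varsigma$. A binomial tail bound gives $t_\mu\le c_2\mu\log\ell$ with overwhelming probability. All nodes up to that depth hold $N\ge\ell^{1-c_3\mu}$ splitting points. Set $\mu_0=\delta/(c_3+2)$.

By uniform concentration over rectangles, with overwhelming probability every $R$ satisfies

$$\sum_{i\in J:X_i\in R}\hat G_i=\ell\int_Rg+O(\sqrt{\ell\log n}),\qquad N_R=\ell|R|+O(\sqrt{\ell\log n}).$$

The sums of the added noise over the candidate children along the branch are also $O(\sqrt{\ell\log n})$, by a union bound. As $\hat H=1/4$, a candidate child $R$ of a node $\mathcal N$ has contrast

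$$\sum_R\rho_i-\frac{N_R}{N}\sum_{\mathcal N}\rho_i=\ell\left(\int_Rg-\frac{|R|}{|\mathcal N|}\int_{\mathcal N}g\right)+O(\sqrt{\ell\log n}).$$

Up to a term common to all splits, $\widetilde\Delta$ is the squared contrast times a factor of exact order $1/N$.

The main term above vanishes for cuts along coordinates other than the first. For the median cut along coordinate 1, the bound $w_{t,1}>2\ell^{-\mu}$ implies that the means of $g$ on the two children differ by at least $c\varepsilon^2w_{t,1}^2$. The main term then has absolute value at least

$$cN\varepsilon^2w_{t,1}^2\gtrsim\ell^{1/2+2\delta-(c_3+2)\mu}\ge\ell^{1/2+\delta}.$$

So every greedy step before $t_\mu$ cuts coordinate 1, and raises $\Lambda_t$ by at least $\nu/2$.

No step shrinks a side by a factor below $\nu/2$, so $t_\mu\ge c\mu\log\ell-O(1)$. With overwhelming probability, at least a fraction $(1-p\varsigma)/2$ of these steps are greedy. In a random step, the coordinate is uniform and independent of the fraction retained. Up to a total error $o(\log n)$, the random steps thus contribute a martingale with bounded increments. Azuma's inequality bounds their contribution by $(\eta/3)\log\ell$ with overwhelming probability. Using also $w_{t,2}\le1$, we obtain

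$$(c_1\mu-\eta/2)\log\ell\le\Lambda_{t_\mu}\le\mu\log\ell+O(1).\tag{13}$$

*Step 2: later steps preserve the aspect ratio.* Successive greedy steps reuse the same outcomes and are dependent. We handle this with an exact reflection symmetry at suitable depths.

Choose $k_1$ with $(1-\nu/2)^{k_1}<\nu/2$, and divide the depths into blocks of length $pk_1$. Draw all of the tree's random numbers in advance. Call a block *blind* if all its steps are random and each coordinate is cut $k_1$ times. Blocks are blind independently, with a fixed positive probability. Let $t_1<t_2<\cdots$ be the depths at which blind blocks end. With overwhelming probability, all gaps between them within the first $O(\log n)$ depths are at most $\sqrt{\log n}$. Condition on such a set of blind blocks. This conditioning treats coordinates 1 and 2 symmetrically.

Let $\mathcal F_t$ record the nodes up to depth $t$, their counts, and all admissible thresholds of the earlier greedy steps. Let $E_t\in\mathcal F_t$ be the event that

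- the branch reaches depth $t$;
- $w_{t,1}\le\ell^{-\mu}$;
- $\mathcal N_t$ lies in the lower child of every admissible split of every earlier greedy step.

For regular $J$, a blind block shrinks every side by a factor below $\nu/2$. The third condition therefore holds at each $t_i$ that is reached. The second holds once $t_i\ge t_\mu+pk_1$, and it fails before $t_\mu$.

Fix $t=t_i$, and define a map $\Phi$ on the splitting sample and the random numbers. Off $E_t$, it is the identity. On $E_t$, it moves each splitting point in $\mathcal N_t$ by

$$(x_1,x_2,x_3,\dots)\mapsto\left(x_2\frac{w_{t,1}}{w_{t,2}},\ x_1\frac{w_{t,2}}{w_{t,1}},\ x_3,\dots\right),$$

and it exchanges coordinates 1 and 2 in the random numbers used from depth $t$ onward. This map has three properties.

First, it leaves $\mathcal F_t$ unchanged. The moved points keep their scores, because $\phi=0$ on $\mathcal N_t$. They also stay below every threshold previously examined or used. By induction on depth, all those thresholds, partitions and decisions are unchanged. In particular, $\Phi$ is an involution.

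Second, it preserves probability. Partition $E_t$ according to the indices of the points in $\mathcal N_t$ and of the points that define its faces. The latter points lie outside $\mathcal N_t$ and do not move. On each piece, $\Phi$ has Jacobian of absolute value one. The covariates are uniform and independent of all other variables, and the law of the later random numbers is invariant under the exchange.

Third, it reverses the sign of $\Lambda_{t'}-\Lambda_t$ for all $t'>t$ on $E_t$. Indeed, the splitting rule depends only on ranks and scores, so the later nodes are replaced by their mirror images.

Let $D_i$ be $1_{E_{t_i}}(\Lambda_{t_{i+1}}-\Lambda_{t_i})$, truncated symmetrically at $(t_{i+1}-t_i)\log(2/\nu)$. The three properties show that $D_i$ is symmetric given $\mathcal F_{t_i}$, so the $D_i$ are martingale differences. The squares of their bounds sum to $O(\log^{3/2}n)$. By Azuma's inequality,

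$$\mathbb P\Big[\Big|\sum_iD_i\Big|>(\eta/3)\log\ell\Big]\le2e^{-c\sqrt{\log n}}.$$

For regular $J$, the truncation is inactive and $\Lambda_*-\Lambda_{t_\mu}=\sum_iD_i+O(\sqrt{\log n})$. Together with (13), this proves the lemma. ∎

*Proof of Theorem 3.* Put $\mu_j=\mu_0(c_1/2)^j$ for $j\ge1$. The intervals $[c_1\mu_j,\mu_j]$ are disjoint and exclude zero. Take two distinct values $\mu,\mu'$ among $0,\mu_1,\mu_2,\dots$, and grow one tree for each on independent samples. Two boxes anchored at $0$ satisfy

$$|\mathcal N_*\cap\mathcal N_*'|\le\sqrt{|\mathcal N_*||\mathcal N_*'|}\;e^{-|\Lambda_*-\Lambda_*'|/2}.$$

Both volumes are $O(\log^2n/\ell)$, except with probability $2n^{-10}$. By Lemma 7, the exponential factor is at most $\ell^{-c}$ with overwhelming probability. Since $\kappa(x')\le\ell\,\mathbb P[x'\in\mathcal N_*]$,

$$\int\kappa^\mu\kappa^{\mu'}\le\ell^2\,\mathbb E|\mathcal N_*\cap\mathcal N_*'|=O(\ell\log^{-a}n)\quad\text{for every }a.$$

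In this trial $\xi$ is independent of $X$. By (9), the standardized linear terms of Proposition 1(b) for $\mu$ and $\mu'$ therefore have correlation tending to zero. The multivariate Lindeberg theorem, with $\mu=\mu_1$ and $\mu'=0$, proves (a).

For (b), fix $M$. Write the standardized linear term for $\mu_j$ as $S_j+S_j'$, where $S_j$ is the contribution of fold 1 and $S_j'$ is that of the other folds. For $j\le M$, these $2M$ variables converge to independent centered normal variables, with variances $1/K$ and $1-1/K$.

Let the learner for fold 1 return (12) with $\mu=\mu_{\hat\jmath}$, where $\hat\jmath=\arg\max_{j\le M}S_j'$. This uses no data from fold 1. Let the other learners return the truth. The resulting cross-fit forest is $\hat\tau^{\mu_{\hat\jmath}}$, and

$$\hat\tau(0)/\hat\sigma_n\ \Rightarrow\ \sqrt{1-1/K}\,\max_{1\le j\le M}Z_j+\sqrt{1/K}\,Z_0,$$

with $Z_0,\dots,Z_M$ independent and standard normal. The right side tends to infinity in probability as $M\to\infty$. A diagonal argument gives a sequence $M_n\to\infty$ along which $\hat\tau(0)/\hat\sigma_n\to\infty$ in probability. The bounds on the nuisance errors do not depend on $M$. ∎

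## D Proof of Proposition 4

Consider a node with $N$ splitting points. Let $\mathcal A$ be the family of all children of admissible splits, viewed as sets of splitting points. It is a union of $2p$ chains under inclusion. For $A\in\mathcal A$, put

$$s_A=\sqrt{|A|(N-|A|)/N},\qquad u_A=\big(1_A-\tfrac{|A|}N\mathbf 1\big)/s_A.$$

Then $\|u_A\|=1$, $u_{A^c}=-u_A$ and $\widetilde\Delta=\langle u_A,\rho\rangle^2+(\sum\rho_i)^2/N$. A greedy step thus maximizes $\langle u_A,\rho\rangle$ over $\mathcal A$.

**Lemma 8.** *Let $Z\sim N(0,I_N)$ and $b,z\in\mathbb R^N$. Suppose that $|\sum_{i\in F}z_i|\le\eta\sqrt{|F|}$ for every set $F$ of the node's points selected by a rectangle. Then the maximizers of $\langle u_A,b+Z\rangle$ and $\langle u_A,b+z+Z\rangle$ differ with probability $O(\eta\log n)$.*

*Proof.* We may assume $\eta\le1$. For $A,B\in\mathcal A$, let $t=|A\triangle B|$. We have $s_A\asymp\sqrt N$, $|s_A-s_B|\lesssim t/\sqrt N$, and

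$$s_B(u_A-u_B)=1_A-1_B-\tfrac{|A|-|B|}N\mathbf 1+(s_B-s_A)u_A.\tag{14}$$

The sets $A\setminus B$ and $B\setminus A$ are selected by rectangles, and $|\langle u_A,z\rangle|\lesssim\eta$. Hence, for some $\eta'\lesssim\eta$,

$$|\langle u_A-u_B,z\rangle|\le\eta'\sqrt{t/N}.\tag{15}$$

We next construct a direction $v_A$ such that

$$\langle u_A-u_B,v_A\rangle\ge\sqrt{t/N}\ \text{ for all }B,\qquad\|v_A\|\lesssim\sqrt{\log n}.\tag{16}$$

Let $q_i=\min\{|A\triangle B|:B\in\mathcal A,\ i\in A\triangle B\}$, with $\min\emptyset=\infty$. Set $w_i=q_i^{-1/2}$ on $A$ and $w_i=-q_i^{-1/2}$ off $A$. Then $\langle1_A-1_B,w\rangle\ge\sqrt t$.

Within one chain, consider the sets $B$ with $|A\triangle B|\le q$. Their differences $A\triangle B$ are covered by those of the smallest and the largest such $B$. So at most $4pq$ indices have $q_i\le q$, which gives $\|w\|^2\le4p(1+\log N)$.

The last two terms of (14) have norm $O(t/\sqrt N)$, and $s_B\le\sqrt N$. Therefore

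$$\langle u_A-u_B,w\rangle\ge\sqrt{t/N}-O(\|w\|t/N).$$

On $A\triangle B$, the vectors $u_A$ and $u_B$ have opposite signs and entries of exact order $N^{-1/2}$. Thus $\langle u_A-u_B,u_A\rangle=\|u_A-u_B\|^2/2\gtrsim t/N$. Taking $v_A=w+c\|w\|u_A$ with a large constant $c$ gives (16).

Let $\mathcal K_A$ be the set of values of $Z$ at which $A$ is the unique maximizer of the first problem. These sets partition $\mathbb R^N$ up to a null set. By (15) and (16), $A$ is the unique maximizer of both problems on $\mathcal K_A+\eta'v_A$. The probability of agreement is therefore at least

$$\sum_A\mathbb E\Big[1\{Z\in\mathcal K_A\}\,e^{-\eta'\langle v_A,Z\rangle-\eta'^2\|v_A\|^2/2}\Big]\ge1-\eta'\,\mathbb E\max_A\langle v_A,Z\rangle-O(\eta^2\log n).$$

Since $|\mathcal A|\le2pn$, the expected maximum is $O(\log n)$. ∎

*Proof of Proposition 4.* Condition on data for which the bounds of Assumption 3 and Lemma 6 hold. Given $N_R$, the splitting points in $R$ are a simple random sample of the observations in $R$. Combine (6) with Hoeffding's (1963) inequality for sampling without replacement. With $\mathbb P^*$-probability at least $1-n^{-10}$, the sums of $\hat G-G$ and $\hat H-H$ over the splitting points of every $R$ are $O(\eta_n\sqrt{N_R})$, where

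$$\eta_n=\varepsilon_n\sqrt{\log n}+r_n\sqrt\ell=\widetilde O(n^{-\delta_0}).$$

Grow the feasible and oracle trees with the same $J$ and the same random numbers. At a node they share, $|\hat\tau_{\mathcal N}-\tilde\tau_{\mathcal N}|\lesssim\eta_n/\sqrt N$, because $H$ and $\hat H$ are bounded away from zero. Their pseudo-outcomes differ by

$$(\hat G_i-G_i)-\tilde\tau_{\mathcal N}(\hat H_i-H_i)-(\hat\tau_{\mathcal N}-\tilde\tau_{\mathcal N})\hat H_i.$$

After division by $\omega$, this vector satisfies the hypothesis of Lemma 8 with $\eta\lesssim\eta_n/\omega$. The noise at the node is independent of the earlier steps. Splits that induce the same partition are resolved by the common random numbers. Summing over the $O(\log n)$ depths, the two leaves containing $x$ differ with $\mathbb P^*$-probability $O(n^{-c})$.

Let $\tilde\alpha_i$ be the oracle weights. The bound (7) holds for every leaf, and so

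$$\sum_i(\alpha_i-\tilde\alpha_i)\xi_i=\widetilde O\big(n^{-c}\sqrt{\ell/n}\big),\qquad\sum_i(\alpha_i-\tilde\alpha_i)H_i=O(n^{-c}).$$

We may therefore replace $\alpha_i$ by $\tilde\alpha_i$ in (8). The oracle has fixed splitting scores, so the proof of Proposition 1(b) gives the result. ∎
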